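# Agnostic NP-Hardness of Learning, Laconic Arguments, and Witness Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kabanets [14] characterized witness encryption by half-Levin reductions to a learning problem in which a witness must yield a hypothesis that is right on *every* example. We ask what happens when the learning problem is properly agnostic: a witness yields accuracy $\theta+\varepsilon$, and on false instances no polynomial-size circuit exceeds $\theta$. Generic amplification is known to fail here, already for accuracy $0.8$ against $0.7$.

We show that for NP-hardness the size of the gap does not matter. Assuming only $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$, each of the following is equivalent to witness encryption for NP:

- a half-Levin reduction from SAT to improper agnostic learning with *any* inverse-polynomial gap;
- an argument system for SAT in which the prover sends $O(\log n)$ bits, with any number of rounds and any inverse-polynomial gap between completeness and soundness.

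For NP, the second item removes the zero-knowledge requirement from the characterization of Liu, Mazor, and Pass [25]. Either item would base public-key encryption on the worst-case hardness of NP.

**Keywords and phrases** agnostic learning, half-Levin reductions, laconic arguments, witness encryption

## 1 Introduction and Background

A reduction from SAT to learning turns an instance $z$ into a distribution $\mathcal E$ of labeled examples $(x,b)$. It is *half-Levin* if it also turns a witness for $z$ into a good hypothesis for $\mathcal E$. If that hypothesis is always right, and the labels are unpredictable when $z$ is false, then $b$ can serve as a one-time pad. This gives witness encryption (WE) [11], in which a message encrypted under $z$ can be read with any witness and is hidden if no witness exists.

The learning problem involved is called Computational Gap Learning (CGL) [2]. The following characterization is known.

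▶ **Theorem 1** ([14, 25]). *For $L\in\mathsf{NP}$, the following are equivalent.*
1. *$L$ has $\mathsf{P/poly}$-secure witness encryption.*
2. *For some polynomial $s_1$, a single honest half-Levin reduction maps $L$ to $\mathsf{CGL}^{s_2}_{s_1}[\varepsilon]$ for all polynomials $s_2,\varepsilon^{-1}$.*
3. *$L$ has a special honest-verifier zero-knowledge argument in which the prover sends $O(\log n)$ bits.*

**Imperfect hypotheses**

CGL is meant to model agnostic learning, and its original definition has a completeness parameter. Goldberg and Kabanets fix this parameter to 1 [14, footnote 5]. Much less would suffice to make agnostic learning hard. A witness need only give slightly better accuracy than is achievable on false instances. This suggests the following question.

> Could agnostic learning be NP-hard under half-Levin reductions, with a small gap, even though witness encryption is impossible?

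**The polarization barrier**

There is a reason to expect the answer to be yes. Write the two accuracies as $(1+\alpha)/2$ and $(1+\beta)/2$. For constants with $\alpha^2>\beta$, the gap can be amplified by combining examples [27, 21]. Holenstein and Renner [21] showed that this condition is necessary for one-message protocols that treat the examples as an opaque source. The obstruction is an adversary who learns each label exactly with probability $\beta$, while the honest receiver sees every label through noise. Accuracies $0.8$ and $0.7$ already give $\alpha^2=0.36<0.4=\beta$.

We show that the answer is nevertheless no, provided NP is hard. An NP-hardness reduction can be run on statements of our own design, and this lets us get around the barrier.

### 1.1 Our Results

Throughout, security is against polynomial-size circuits at all large input lengths. We allow WE a decryption error of $2^{-n}$.

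**Agnostic versus realizable NP-hardness**

An instance of $\mathsf{AgCGL}^{s_2}_{s_1}[\varepsilon]$ is a sampler $\mathcal E$ with a threshold $\theta$. It is a yes-instance if some circuit of size $s_1$ has accuracy at least $\theta+\varepsilon$. It is a no-instance if no circuit of size $s_2$ has accuracy above $\theta$.

▶ **Theorem 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$. The following are equivalent.*
1. *Witness encryption exists for* NP.
2. *For **some** polynomials $s_1,\varepsilon^{-1}$, a single honest half-Levin reduction maps* SAT *to $\mathsf{AgCGL}^{s_2}_{s_1}[\varepsilon]$ for all polynomials $s_2$.*
3. *For some polynomial $s_1$, a single honest randomized half-Levin reduction maps* SAT *to $\mathsf{CGL}^{s_2}_{s_1}[\varepsilon]$ for **all** polynomials $s_2,\varepsilon^{-1}$.*
4. SAT *has a laconic argument.*

Here a *laconic argument* has an efficient prover who sends $O(\log n)$ bits in total, and its completeness exceeds its computational soundness by $1/\mathsf{poly}(n)$. It need not hide anything about the witness.

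**Laconic arguments without zero knowledge**

An agnostic half-Levin reduction is a laconic argument whose prover sends one bit, its guess for the label. The main step toward Theorem 2 is therefore the following.

▶ **Theorem 3.** *If one-way functions exist and* SAT *has a laconic argument, then witness encryption exists for* NP.

The same observation applies to any prediction task with $O(\log n)$-bit predictions and an efficiently computable bounded loss, such as multiclass classification.

**Cryptography from worst-case hardness**

The argument system itself supplies the one-way functions.

▶ **Theorem 4.** *If* SAT *has a laconic argument and $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$, then one-way functions exist.*

▶ **Corollary 5.** *If item 2 or item 4 of Theorem 2 holds, then $\mathsf{NP}\not\subseteq\mathsf{io\text{-}P/poly}$ implies public-key encryption.*

### 1.2 Related Work

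The closest results are those in Theorem 1. They hold language by language and need no hardness assumption. Ours use NP-completeness and a worst-case assumption, and in exchange they dispense with perfect hypotheses and with zero knowledge.

Laconic proofs with statistical soundness were studied in [17]. Berman et al. [5] obtained public-key encryption from laconic *zero-knowledge* arguments for cryptographically hard languages. Faonio et al. [9] related WE to *predictable* arguments, where the verifier knows the prover's answers in advance. Boneh et al. [7] obtained a relaxed form of WE from one-bit arguments with essentially optimal soundness error $1/2$. Kiyoshima [24] obtained WE from one-way functions and resettable statistically witness-indistinguishable arguments for NP. Theorem 3 assumes none of these additional properties.

Other recent work gives conditional half-Levin NP-hardness of learning [13] and WE in generic groups [18], the latter following an approach of [4].

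Our proofs borrow several ideas. Hidden-bits proofs and the trapdoor disjunction are due to Feige, Lapidot, and Shamir [10]. Running an argument on the statement "a valid zero-knowledge proof exists" is a standard composition, and succinct arguments were combined with hidden bits in [23]. Bounding a second moment by running a test twice appears in [3]. Theorem 4 follows the outline used for zero knowledge by Hirahara and Nanashima [20], together with multilevel Monte Carlo estimation [12, 28]. The removal of decryption errors is from [8, 6].

### 1.3 Overview of Techniques

**Proof of Theorem 3**

Consider the learning case. The receiver cannot recover the true label, so we do not use it as the key. We use the *average prediction* of the hypotheses that arise from a random witness.

The sender has no witness for $z$. She picks a seed $t$ for a pseudorandom generator $G$, publishes $y=G(t)$, and forms the statement $\psi$: "$z$ is satisfiable or $y$ is in the range of $G$". Now both parties have witnesses for $\psi$. However, the reduction might map their witnesses to hypotheses that err on different examples.

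We therefore apply the reduction to a further statement $\varphi$: "there is a valid proof of $\psi$". Each party generates many random proofs, converts them to hypotheses, and averages the predictions on a common example $x$. If proofs hide which witness produced them, the two averages are close. When $z$ is false, an adversary who could approximate this average would match the honest accuracy. It would still do so for a uniformly random $y$, which makes $\varphi$ false. So the parties share a number that the adversary cannot approximate, and rounding and the XOR lemma turn it into a key.

The difficulty lies in the proof system. Reusable non-interactive zero knowledge is not known to follow from one-way functions. A system built for a bounded number of proofs leads to a circularity: $|\varphi|$ grows with the bound, while the averaging needs more than $\varepsilon^{-2}=\mathsf{poly}(|\varphi|)$ proofs.

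Two observations resolve this. First, the witness must be hidden only from the *reduction*, which sees $\varphi$ and one proof. The adversary may be given the entire proving key. Second, the squared difference of two averages involves only *pairs* of proofs. Privacy for two proofs is thus enough for arbitrarily many samples, and we obtain it from one-way functions by using pairwise independent hidden strings.

**Proof of Theorem 4**

Without one-way functions, a prover can sample the verifier's next message given any history. We show that it can then play almost optimally. Naive recursive sampling through $O(\log n)$ rounds takes quasi-polynomial time, but a multilevel estimator loses only a constant factor per round. An efficient near-optimal prover decides SAT. Since successful inversion can be tested, we can move from average-case to worst-case instances.

## 2 Preliminaries

SAT denotes circuit satisfiability. An instance of length $n$ has at most $n$ variables and can be padded to any greater length. The class $\mathsf{io\text{-}P/poly}$ contains the languages decided by polynomial-size circuits on infinitely many input lengths. Adversaries may be randomized. Because they are non-uniform, negligible bounds can be taken uniformly over instances, witnesses, and advice, by choosing the worst ones at each length.

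### 2.1 Learning Problems and Reductions

For a circuit $\mathcal E$ sampling pairs in $\{0,1\}^m\times\{0,1\}$, the *accuracy* of $h$ is $\Pr_{(x,b)\sim\mathcal E}[h(x)=b]$.

▶ **Definition 6** (Gap learning; see [2, 14]).
- *$\mathcal E$ is a yes-instance of $\mathsf{CGL}^{s_2}_{s_1}[\varepsilon]$ if some circuit of size $s_1(m)$ has accuracy $1$. It is a no-instance if all circuits of size $s_2(m)$ have accuracy below $1/2+\varepsilon(m)$.*
- *For $\theta\in[0,1]$ written in binary, $(\mathcal E,\theta)$ is a yes-instance of $\mathsf{AgCGL}^{s_2}_{s_1}[\varepsilon]$ if some circuit of size $s_1(m)$ has accuracy at least $\theta+\varepsilon(m)$. It is a no-instance if all circuits of size $s_2(m)$ have accuracy at most $\theta$.*

▶ **Definition 7** (Half-Levin reduction [14]). *A half-Levin reduction from* SAT *to either problem is a pair $(R,R_{wit})$ of deterministic polynomial-time machines satisfying the following for all large $n$ and all $z\in\{0,1\}^n$.*
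- *If $z$ is unsatisfiable, then $R(z)$ is a no-instance.*
- *If $w$ satisfies $z$, then $R_{wit}(z,w)$ is a circuit showing that $R(z)$ is a yes-instance.*

*It is* honest *if $m\ge n^{\Omega(1)}$. In a* randomized *reduction, the machines share a random string, and the conditions hold for all but a $2^{-n}$ fraction of strings.*

### 2.2 Witness Encryption and Laconic Arguments

▶ **Definition 8** (Witness encryption). *A WE scheme for* SAT *is a PPT algorithm* Enc *and a deterministic polynomial-time algorithm* Dec *with the following properties.*
- ***Correctness:*** *For large $n$, if $w$ satisfies $z\in\{0,1\}^n$, then $\mathsf{Dec}(\mathsf{Enc}(z,b),z,w)=b$ with probability at least $1-2^{-n}$.*
- ***Security:*** *For unsatisfiable $z$, the distributions $\mathsf{Enc}(z,0)$ and $\mathsf{Enc}(z,1)$ are computationally indistinguishable.*

By the Cook–Levin reduction, such a scheme gives WE for every NP relation.

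▶ **Definition 9** (Laconic argument). *A laconic argument for* SAT *is a pair $(P,V)$ of interactive PPT machines in which $P$ sends $\ell(N)=O(\log N)$ bits on instances $\varphi$ of length $N$. For some function $\theta(N)$ and inverse polynomial $\gamma(N)$, it satisfies the following.*
- ***Completeness:*** *For large $N$, given any witness, $P$ makes $V$ accept with probability at least $\theta+\gamma$.*
- ***Soundness:*** *For every polynomial $S$, all large $N$, and every unsatisfiable $\varphi$, no prover of size $S(N)$ makes $V$ accept with probability above $\theta$.*

By padding and inserting empty messages, we assume that $\ell$ is efficiently computable and that there are exactly $\ell$ rounds. In round $i$, $V$ sends a message $q_i$ and $P$ answers with a bit $u_i$. We clock $P$ so that it answers even when its witness is invalid.

Let $U$ be the set of nonempty strings of length at most $\ell$, and put $D=2^{\ell+1}$. For $u\in U$, let $Q(\varphi,\rho,u)$ be the first $|u|$ messages of $V$ when its coins are $\rho$ and the prover answers according to $u$. These messages do not depend on the last bit of $u$.

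### 2.3 Cryptographic Tools

Weak one-way functions imply one-way functions [29], which imply pseudorandom generators of any polynomial stretch [19]. We need three further results.

▶ **Lemma 10** (Hidden-bits proofs [10]; see [15, §4.10]). *There are PPT algorithms $P_h,S_h$ and a deterministic polynomial-time algorithm $V_h$, all given $1^n$, with the following properties. Let $\psi$ be a* SAT *instance, and let $r\in\{0,1\}^M$ be uniform, where $M=\mathsf{poly}(|\psi|,n)$.*
1. *If $a$ satisfies $\psi$, then $P_h(\psi,a,r)$ outputs a set $I\subseteq[M]$ and a string $\pi$ such that $V_h(\psi,I,r_I,\pi)$ accepts, except with probability $2^{-2n}$. The triple $(I,r_I,\pi)$ is within statistical distance $2^{-2n}$ of $S_h(\psi)$.*
2. *If $\psi$ is unsatisfiable, then with probability at least $1-2^{-2n}$ over $r$, no $(I,\pi)$ makes $V_h(\psi,I,r_I,\pi)$ accept.*

▶ **Lemma 11** (XOR lemma [29, 16]). *Let $Y\in\{0,1\}^{\mathsf{poly}(n)}$ and a bit $\kappa$ be jointly distributed, and let $\delta$ be an inverse polynomial. Suppose that every polynomial-size predictor of $\kappa$ from $Y$ errs with probability at least $\delta/2$ for all large $n$. Then, for $K=\lceil n/\delta\rceil$ independent copies, polynomial-size circuits have negligible advantage in predicting $\kappa_1\oplus\dots\oplus\kappa_K$ from $Y_1,\dots,Y_K$.*

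A family $\{g_\varphi\}$ is *efficient* if $g_\varphi(x)$ is computable from $(\varphi,x)$ in polynomial time and $|x|=\mathsf{poly}(|\varphi|)$. An algorithm $I$ is an *$\eta$-distributional inverter* for $g_\varphi$ if $(x,g_\varphi(x))$ and $(I(g_\varphi(x)),g_\varphi(x))$ are within statistical distance $\eta$ for uniform $x$. We use the following instance-wise reductions, with Yao's amplification built in.

▶ **Lemma 12** ([22, 19, 29]; see also [1]).
1. *For every efficient family $g$ and inverse polynomial $\eta$, there are an efficient family $f$ and a PPT oracle machine as follows. Given $\varphi$ and an oracle inverting $f_\varphi$ with probability at least $1/2$, the machine $\eta$-distributionally inverts $g_\varphi$.*
2. *For every efficient family $f$, there are an efficient family $H_\varphi:\{0,1\}^{d(n)}\to\{0,1\}^{n+d(n)+2}$, where $n=|\varphi|$, and a PPT oracle machine as follows. Given $\varphi$ and an oracle distinguishing the output of $H_\varphi$ from uniform with advantage at least $1/2$, the machine inverts $f_\varphi$ with probability at least $1/2$.*

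## 3 Proofs of Main Results

### 3.1 Witness encryption from laconic arguments

Fix a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ and a laconic argument $(P,V)$.

#### 3.1.1 A proof system that is private for two proofs

The following system is for statements $\psi$ of a fixed length $\mathsf{poly}(n)$. It uses Naor's commitments [26]. Given a public uniform $\sigma\in\{0,1\}^{3n}$, a commitment to a bit $e$ is $G(s)\oplus e\sigma$ for a fresh seed $s$, and its opening is $(e,s)$.

- **Setup.** Choose $\sigma$ and $2n$ uniform strings $r^{i,e}\in\{0,1\}^M$, for $i\in[n]$ and $e\in\{0,1\}$. Commit to every bit of every string. The verification key $vk$ consists of $\sigma$ and the commitments. The proving key $pk$ consists of all the openings.
- **Prove$(pk,\psi,a)$.** Choose a uniform $j\in\{0,1\}^n$ and let $r(j)=\bigoplus_i r^{i,j_i}$. Sample $(I,\pi)\leftarrow P_h(\psi,a,r(j))$. Output $j,I,\pi$, and the openings of the positions $I$ in each of the $n$ strings $r^{i,j_i}$. Proofs are padded to a fixed length.
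- **Ver$(vk,\psi,\Pi)$.** Check the openings, compute $r(j)_I$ from them, and run $V_h$.

▶ **Lemma 13.** *Fix $\psi$ and run Setup.*
1. *A proof generated from a witness is accepted except with probability $2^{-2n}$.*
2. *If $\psi$ is unsatisfiable, an accepted proof exists with probability at most $2^{1-n}$.*
3. *There is a distribution $\mathsf{Sim}(\psi)$ with the following property. For any witnesses $a,a'$, let $\Pi,\Pi'$ be proofs generated from them with the same $pk$ and independent coins. Then $(vk,\Pi,\Pi')$ is computationally indistinguishable from $\mathsf{Sim}(\psi)$.*

**Proof.** Each $r(j)$ is uniform, which gives item 1.

For item 2, except with probability $2^{-n}$, the string $\sigma$ is not of the form $G(s)\oplus G(s')$. In that case each commitment opens to only one bit. An accepted proof then gives an accepted hidden-bits proof for some $r(j)$. By a union bound over $j$, one exists with probability at most $2^n\cdot2^{-2n}$.

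For item 3, the indices $j,j'$ of the two proofs differ except with probability $2^{-n}$. Fix distinct $j,j'$, and let $i^*$ be the first coordinate where they differ. The strings
$$r(j),\qquad r(j'),\qquad (r^{i,e})_{i\ne i^*,\ e\in\{0,1\}}$$
are independent and uniform, since they arise from the original $2n$ strings by an invertible linear map. The two omitted strings are
$$r^{i^*,j_{i^*}}=r(j)\oplus\bigoplus_{i\ne i^*}r^{i,j_i},\qquad r^{i^*,j'_{i^*}}=r(j')\oplus\bigoplus_{i\ne i^*}r^{i,j'_i}.$$
The first is opened only on $I$, and the second only on $I'$.

Let $Z$ consist of $j,j',I,I',\pi,\pi'$ and the values of all opened bits. Given $j,j'$, it is a function of the three independent objects
$$(I,r(j)_I,\pi),\qquad (I',r(j')_{I'},\pi'),\qquad (r^{i,e})_{i\ne i^*}.$$
By Lemma 10, $Z$ is exponentially close to a distribution that depends only on $\psi$.

The commitment seeds are independent of the committed bits and of $Z$. By pseudorandomness, we may therefore replace all unopened commitments by uniform strings. After this replacement, $(vk,\Pi,\Pi')$ can be sampled from $Z$ alone. ◀

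#### 3.1.2 A number that only witness holders can estimate

Given $z\in\{0,1\}^n$, perform the following experiment.

1. Choose a uniform $t\in\{0,1\}^n$ and put $y=G(t)$. Let $\psi(w',t')$ be the circuit "$z(w')=1$ or $G(t')=y$", padded to a length depending only on $n$.
2. Run Setup and put $\Lambda=(z,y,vk,pk)$. Let $\varphi$ be the circuit $\mathsf{Ver}(vk,\psi,\cdot)$, padded to a fixed polynomial length $N=N(n)\ge n$.
3. Independently choose coins $\rho$ for $V$, and a string $u\in U$ from a fixed distribution that gives each string probability at least $1/D$.
4. Output $X=(\Lambda,u,Q(\varphi,\rho,u))$.

Here and in the rest of Section 3.1, the parameters $\ell,D,\theta,\gamma$ are evaluated at $N$. We regard $t$, and any witness $w$ for $z$, as witnesses for $\psi$ by filling the other input with zeros.

For a witness $a$ of $\psi$, a *trial with $a$* samples $\Pi\leftarrow\mathsf{Prove}(pk,\psi,a)$ and runs $P(\varphi,\Pi)$, with fresh coins, on the verifier messages in $X$. The trial succeeds if the answers are exactly $u$. Let $p_a$ be its success probability, given $X$ and $a$. A trial takes polynomial time and needs only $X$ and $a$.

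▶ **Lemma 14.** *If $w$ satisfies $z$, then $\mathbb E\,|p_t-p_w|$ is negligible.*

**Proof.** Fix $t,\rho,u$. This fixes $\psi$, and only the randomness of Setup remains. Let $F(vk,\Pi)$ be the randomized test that builds $\varphi$, computes $Q(\varphi,\rho,u)$, runs $P(\varphi,\Pi)$ on these messages, and checks that the answers are $u$. The test has polynomial size and does not use $pk$.

Conditioned on the keys, two trials are independent. Hence, for $a,a'\in\{t,w\}$,
$$\mathbb E[p_a\,p_{a'}]=\Pr[F(vk,\Pi)=1\ \wedge\ F(vk,\Pi')=1],$$
where $\Pi,\Pi'$ are as in Lemma 13(3) and the two runs of $F$ use independent coins. By that lemma, all these probabilities are within a negligible $\nu$ of the same number. Therefore
$$\mathbb E[(p_t-p_w)^2]=\mathbb E[p_t^2]-2\,\mathbb E[p_tp_w]+\mathbb E[p_w^2]\le4\nu.$$
Average over $t,\rho,u$ and apply Cauchy–Schwarz. ◀

▶ **Lemma 15.** *Let $\delta=\gamma/(2D)$. For every polynomial-size $A$ with outputs in $[0,1]$, all large $n$, and every unsatisfiable $z\in\{0,1\}^n$,*
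$$\mathbb E\,|A(X)-p_t|\ge\delta.$$

**Proof.** Suppose this fails for infinitely many $n$. Define a prover $P^A$, with advice $\Lambda$, as follows.

> After sending the bits $v$ and receiving $q_1,\dots,q_{|v|+1}$, compute $\tilde p(ve)=A(\Lambda,ve,q_1,\dots,q_{|v|+1})$ for $e=0,1$. Send $1$ with probability $\lambda_v=\tilde p(v1)/(\tilde p(v0)+\tilde p(v1))$, taking $\lambda_v=1/2$ if the denominator is zero.

All calls to $A$ use the same coins. Sampling the answers to exponential precision changes the probabilities below only negligibly.

We compare $P^A$ with the honest prover $P(\varphi,\Pi)$, where $\Pi\leftarrow\mathsf{Prove}(pk,\psi,t)$. Fix $\Lambda,t,\rho$, and the coins of $A$. Then $\tilde p(u)$ is determined for every $u\in U$. Let $p(u)$ be the probability that the honest answers begin with $u$. This is the value of $p_t$ when the experiment chooses $u$. Also, $p(v)=p(v0)+p(v1)$ for $|v|<\ell$.

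Since $\lambda_v\tilde p(v0)=(1-\lambda_v)\tilde p(v1)$,
$$\begin{aligned}|\lambda_v\,p(v)-p(v1)|&=\big|\lambda_v\,(p(v0)-\tilde p(v0))-(1-\lambda_v)\,(p(v1)-\tilde p(v1))\big|\\&\le|p(v0)-\tilde p(v0)|+|p(v1)-\tilde p(v1)|.\end{aligned}$$

Let hybrid $i$ draw the first $i$ answers honestly and the rest using $P^A$. Hybrids $i$ and $i+1$ are within statistical distance $\sum_{|v|=i}|\lambda_vp(v)-p(v1)|$. So the answer strings of the two provers are within distance
$$\sum_{u\in U}|p(u)-\tilde p(u)|.$$
The expectation of this sum is at most $D\cdot\mathbb E|A(X)-p_t|<\gamma/2$. By completeness and Lemma 13(1), $P^A$ makes $V(\varphi)$ accept with probability at least $\theta+\gamma/2-\mathsf{negl}(n)$, on average over $\Lambda$.

Generating $\Lambda$ and running $P^A$ against $V$ requires $y$ but not $t$. The same bound therefore holds when $y$ is uniform in $\{0,1\}^{3n}$. In that case $\psi$ is unsatisfiable except with probability $2^{-2n}$. By Lemma 13(2), $\varphi$ is also unsatisfiable except with negligible probability.

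Thus some fixed $\Lambda$ gives an unsatisfiable $\varphi$ on which $P^A$ succeeds with probability above $\theta$. This prover has polynomial size, contradicting soundness. ◀

#### 3.1.3 Proof of Theorem 3

Let $K=\lceil n/\delta\rceil$, and let $T$ be the least power of two with $T\ge(20K)^2$. Both are polynomially bounded. The choice is not circular, because $N$ and $\delta$ do not depend on the number of trials.

**One weak key bit.** The sender samples $X$, keeping $t$, and computes the success frequency $\hat p_t$ of $T$ trials with $t$. She chooses a uniform $\tau\in\{1/T,2/T,\dots,1\}$ and sets
$$\kappa=\mathbf 1[\hat p_t\ge\tau].$$
She publishes $Y=(X,\tau,\xi)$, where $\xi$ is a fresh random string. Using $\xi$ as his coins, the receiver computes the success frequency $\hat p_w$ of $T$ trials with $w$. He sets $\kappa'=\mathbf 1[\hat p_w\ge\tau]$.

Each frequency has standard deviation at most $1/(2\sqrt T)$ around its conditional mean. By Lemma 14, for large $n$,
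$$\Pr[\kappa\ne\kappa']=\mathbb E|\hat p_t-\hat p_w|\le\frac1{\sqrt T}+\mathsf{negl}(n)\le\frac1{10K}.\tag{1}$$

Now let $z$ be unsatisfiable, and suppose that a polynomial-size $B$ predicts $\kappa$ from $Y$ with error probability $\zeta$. Let $A(X)$ choose $\xi$ and output the average of $B(X,\tau,\xi)$ over all $T$ values of $\tau$. The average of $\kappa$ over $\tau$ is exactly $\hat p_t$, so $\mathbb E|A(X)-\hat p_t|\le\zeta$. Lemma 15 then gives
$$\zeta\ge\delta-\frac1{2\sqrt T}\ge\frac\delta2.\tag{2}$$

**The scheme.** To encrypt $b$, generate $K$ independent copies and output
$$(Y_1,\dots,Y_K,\ b\oplus\kappa_1\oplus\dots\oplus\kappa_K).$$
By (1), a receiver with a witness recovers $b$ with probability at least $9/10$. By (2) and Lemma 11, for unsatisfiable $z$ the mask cannot be predicted from $Y_1,\dots,Y_K$ with non-negligible advantage. Hence encryptions of $0$ and $1$ are indistinguishable.

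Finally, encrypt $b$ independently $O(n)$ times and decrypt by majority. This lowers the error to $2^{-n}$, and a hybrid argument shows that security is preserved. ◀

### 3.2 One-way functions from laconic arguments

Fix a laconic argument and an instance $\varphi$ of length $N$. Regard the verifier's verdict as a final message $q_{\ell+1}\in\{0,1\}$.

A *history* is a sequence $h=(q_1,u_1,\dots,q_i,u_i)$ with $0\le i\le\ell$. Let $W(h)$ be the fraction of verifier coins consistent with $h$. When $W(h)>0$, the *ideal sampler* at $h$ chooses uniformly among these coins and returns the verifier's next message. For any prover, interacting with $V$ is equivalent to interacting with the ideal sampler.

Let $\mathrm{val}(h)$ be the expected verdict if $i=\ell$. Otherwise let
$$\mathrm{val}(h)=\mathbb E_q\ \max_{e\in\{0,1\}}\mathrm{val}(h,q,e),$$
where $q$ is drawn from the ideal sampler. By backward induction, the value of the empty history is the best acceptance probability of any prover.

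▶ **Lemma 16.** *Let $C=2^{16}$. If $h$ has $d$ rounds remaining, then for every integer $k\ge1$, one can estimate $\mathrm{val}(h)$ with root-mean-square error at most $2^{-k}$ using at most $C^{d+1}8^k$ calls to the ideal sampler.*

**Proof.** For $d=0$, average $4^k$ verdicts. For $d\ge1$, put $J=k+2$ and $Z(q)=\max_e\mathrm{val}(h,q,e)$. Let $Z_0(q)=0$. For $j\ge1$, let $Z_j(q)$ be the larger of the recursive estimates of $\mathrm{val}(h,q,0)$ and $\mathrm{val}(h,q,1)$ with precision parameter $j$. Taking norms over $q$ and the recursive coins,
$$\|Z_j-Z\|_2\le2\cdot2^{-j},\qquad\text{so}\qquad\|Z_j-Z_{j-1}\|_2\le6\cdot2^{-j}.$$

For each $j=1,\dots,J$, average $27\cdot6^{J-j}$ independent samples of $Z_j(q)-Z_{j-1}(q)$, using the same $q$ in both terms of a sample. Output the sum of these $J$ averages.

The output has expectation $\mathbb E Z_J$, so its bias is at most $2^{-k-1}$. Its variance is at most
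$$\sum_{j=1}^J\frac{36\cdot4^{-j}}{27\cdot6^{J-j}}\le\frac43\cdot4^{-J}\sum_{i\ge0}\Big(\frac23\Big)^i=4^{-k-1}.$$
The mean squared error is therefore below $4^{-k}$.

A sample at level $j$ uses at most $1+4C^d8^j\le5C^d8^j$ calls. The total number of calls is at most
$$135\,C^d\,8^J\sum_{i\ge0}(3/4)^i=34560\,C^d8^k\le C^{d+1}8^k.\qquad◀$$

The shape of the recursion is fixed in advance, and the running time is $\mathsf{poly}(N,2^d,2^k)$.

▶ **Lemma 17.** *There are an efficient family $f$ and a polynomial-size randomized oracle circuit family $\mathcal D$ with the following property. For every polynomial-size $I$ and all large $N$, except with probability $2^{-2N}$:*
1. *$\mathcal D^I(\varphi)$ rejects if $\varphi$ is unsatisfiable;*
2. *$\mathcal D^I(\varphi)$ accepts if $\varphi$ is satisfiable and $I$ inverts $f_\varphi$ with probability at least $1/2$.*

**Proof.** First give the prover access to the ideal sampler. On receiving $q$ after history $h$, it estimates $\mathrm{val}(h,q,0)$ and $\mathrm{val}(h,q,1)$ and sends the bit with the larger estimate. It uses the least $k$ with $2^{-k}\le\gamma/(16\ell)$.

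Each round loses at most $2\cdot2^{-k}$ in expected value. On satisfiable $\varphi$, this prover therefore succeeds with probability at least $\theta+7\gamma/8$. Since $\ell=O(\log N)$, it makes $B=\mathsf{poly}(N)$ calls.

We now implement the sampler. Let $g_\varphi(\rho,v)$ be the history produced by verifier coins $\rho$ and answers $v\in\{0,1\}^{\le\ell}$. Encode $v$ by $\ell+1$ bits, so that every $v$ has probability at least $1/D$. Given an $\eta$-distributional inverter for $g_\varphi$, we sample at $h$ by inverting $h$ and running $V$ on the resulting coins. If $\Delta(h)$ is the statistical distance between this sampler and the ideal one at $h$, then
$$\sum_hW(h)\,\Delta(h)\le D\eta.$$

Consider any one of the $B$ calls in the ideal experiment. The verifier messages in its query come from a fixed sequence of earlier draws, each made from the ideal distribution at the preceding part of the query. Multiplying the conditional probabilities shows that the query equals $h$ with probability at most $W(h)$.

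Couple the two samplers until they first disagree. Replacing the ideal sampler then changes the acceptance probability by at most $BD\eta$. Choose an inverse polynomial $\eta\le\gamma/(8BD)$, and let $f$ be given by Lemma 12(1).

Every polynomial-size $I$ now defines a polynomial-size prover. It succeeds with probability at most $\theta$ in case 1, by soundness, and at least $\theta+3\gamma/4$ in case 2. The circuit $\mathcal D$ separates these cases by repeated simulation, using an approximation to $\theta$ as advice. ◀

**Proof of Theorem 4.** Assume that one-way functions do not exist. Let $f$ be as in Lemma 17, and let $H$ be obtained from $f$ by Lemma 12(2). For $y\in\{0,1\}^{n+d(n)+2}$, let $\chi_y$ be a SAT instance, of a fixed polynomial length, expressing
$$\exists\,\varphi\in\{0,1\}^n\ \ \exists\,s\in\{0,1\}^{d(n)}:\ H_\varphi(s)=y.$$
At most a quarter of the strings $y$ make $\chi_y$ satisfiable.

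The function $(y,x)\mapsto(y,f_{\chi_y}(x))$ is not even weakly one-way. So, for infinitely many $n$, a polynomial-size circuit inverts it with probability at least $0.99$. Fix a large such $n$, and let $I_y$ be the induced inverter for $f_{\chi_y}$. By Markov's inequality, $I_y$ succeeds with probability at least $0.9$ for at least $90\%$ of the strings $y$. Consider the following test.

> On input $y$, estimate the success probability of $I_y$ from $n$ samples. If the estimate is below $0.7$, accept. Otherwise, accept if and only if $\mathcal D^{I_y}(\chi_y)$ accepts.

Suppose $\chi_y$ is satisfiable. If $I_y$ succeeds with probability below $1/2$, the first step accepts with probability $1-o(1)$. Otherwise Lemma 17(2) applies. Either way, the test accepts with probability $1-o(1)$.

For uniform $y$, with probability at least $0.65$, the instance $\chi_y$ is unsatisfiable and $I_y$ has success probability at least $0.9$. The test rejects such $y$ with probability $1-o(1)$.

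This single test therefore distinguishes $H_\varphi$ from uniform, with advantage at least $1/2$, for *every* $\varphi\in\{0,1\}^n$. Lemma 12(2) gives one polynomial-size circuit that, given any such $\varphi$, inverts $f_\varphi$ with probability at least $1/2$. By Lemma 17, we can decide SAT at length $n$ with error $2^{-2n}$, and we can fix coins that work for all inputs of that length.

Hence $\mathsf{SAT}\in\mathsf{io\text{-}P/poly}$. By padding, a circuit for length $n$ also handles all shorter instances, so $\mathsf{NP}\subseteq\mathsf{io\text{-}P/poly}$. ◀

### 3.3 Proofs of Theorem 2 and Corollary 5

**Proof of Theorem 2.**

*(1 ⇒ 2).* As in [14], let $\mathcal E$ output $(\mathsf{Enc}(z,b),b)$ for a uniform bit $b$, with ciphertexts padded to a fixed length $m\ge n$. Let $R_{wit}$ output a circuit for $\mathsf{Dec}(\cdot,z,w)$, which has accuracy at least $1-2^{-n}$. For unsatisfiable $z$, polynomial-size circuits have accuracy at most $1/2+\mathsf{negl}(n)$. Take $\theta=5/8$ and $\varepsilon=1/4$.

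*(2 ⇒ 4).* The verifier computes $(\mathcal E,\theta)=R(z)$, samples $(x,b)\sim\mathcal E$, and sends $x$. The prover returns the value $u$ of $R_{wit}(z,w)$ at $x$. The verifier accepts with probability
$$\tfrac12\big(\mathbf 1[u=b]+1-\theta\big).$$
Completeness is at least $1/2+\varepsilon(m)/2$, which is at least $1/2+1/\mathsf{poly}(n)$. By honesty, a prover of size $\mathsf{poly}(n)$, with its best coins fixed, is a hypothesis of size $\mathsf{poly}(m)$. So the soundness error is at most $1/2$.

*(4 ⇒ 1).* Apply Theorem 4 and then Theorem 3.

*(1 ⇒ 3).* By the implications above and Theorem 4, one-way functions exist. Reduce the decryption error to $2^{-5n}$ by repetition. Let $G'$ be a pseudorandom generator stretching $n$ bits to the number of coins used by Enc. Given the shared random string $\omega$, encrypt with coins $G'(s)\oplus\omega$ for a fresh seed $s$.

These coins are pseudorandom for every $\omega$, so security is preserved. For fixed $(z,w,b,s)$ and uniform $\omega$, the coins are uniform. There are at most $2^{3n+1}$ such tuples, so decryption is perfect for all but a $2^{-n}$ fraction of the strings $\omega$. The construction from (1 ⇒ 2) now gives the reduction to CGL.

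*(3 ⇒ 4).* The verifier chooses $\omega$, samples $(x,b)\sim R(z;\omega)$, sends $(\omega,x)$, and accepts if the answer is $b$. Completeness is at least $1-2^{-n}$. Taking $\varepsilon=1/8$ bounds the soundness error by $5/8+2^{-n}$. ◀

**Proof of Corollary 5.** Theorems 2 and 4 give WE for NP and one-way functions. The construction of Garg et al. [11] turns these into public-key encryption with negligible decryption error. ◀

## 4 Concluding Remarks

If NP is hard, neither noisy labels nor a small gap can make half-Levin NP-hardness of improper learning easier to prove than witness encryption. In the other direction, anyone trying to construct witness encryption may aim for a weaker-looking object: a protocol for SAT in which $O(\log n)$ bits from a witness holder give some noticeable advantage over efficient cheating provers.

Our proof runs the argument on statements about commitments, so it relies on NP-completeness. Does a laconic argument for a single language $L$ imply WE for $L$? We expect the polarization barrier to be a real obstacle there. The proof also runs $R_{wit}$ inside the encryption algorithm, and we do not know whether agnostic and realizable NP-hardness are equivalent under plain many-one reductions.
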